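\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\vecn}{\mathfrak n}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\wid}{\operatorname{width}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\begin{document}

\title[Minimal networks with piecewise affine activation]
{On minimal representations of shallow networks with piecewise affine activation}
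\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Shallow networks, minimal representations, piecewise affine activation,
lower bounds, Dehn invariant}
\subjclass[2020]{Primary 68T07; Secondary 26B40, 39B22, 52C10}

\begin{abstract}
Dereich and Kassing showed that a shallow ReLU network whose response has $n$
breaklines can be reduced to at most $n+2$ neurons, and that the minimal networks
locally form a manifold. We determine how far this extends to continuous, piecewise
affine activations with $k$ breakpoints. If the two outer slopes of the activation
differ, then $(2k-1)n+2k$ neurons always suffice. For all large $k$, all $n\ge2$ and
input dimension at least three, we show that the exact worst case is $(2k-1)n+2k-2$,
and that it is $(2k-2)n+2k$ for almost every activation. If the outer slopes agree,
then the number of neurons is bounded in terms of $n$ if and only if a Dehn invariant
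of the activation is invertible in $\R\otimes_\Q\R$. Otherwise, representable
functions with only $k$ breaklines need arbitrarily many neurons. This happens for
the hat function and for almost every bounded activation with $k\ge3$. The manifold
property fails already for $k=2$.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks with different parameters, and even of different sizes, may have the
same response. It is therefore natural to ask how many neurons a given function
requires and what the set of smallest networks looks like. For one hidden layer and
the ReLU activation $t_+=\max(t,0)$, both questions were answered by Dereich and
Kassing \cite{DK22}. If a representable function $f:\R^d\to\R$ fails to be
differentiable along exactly $n$ hyperplanes, its \emph{breaklines}, then a minimal
network has $n$, $n+1$ or $n+2$ neurons, and the minimal networks locally form a
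smooth manifold. The univariate bound $n+1$ goes back to \cite{ABMM18}. More
recently, the redundancies of ReLU networks have been studied in \cite{Ram26} for one
hidden layer and in \cite{GGM26,GM26} for deeper networks.

In this article we ask to what extent the results of \cite{DK22} hold for an
arbitrary continuous, piecewise affine activation $\rho$ with $k$ breakpoints. Such
activations are commonly treated as interchangeable. The reason is an observation of
Yarotsky \cite[Proposition~1]{Yar17}, used for instance in \cite{DSX26}: on a bounded
domain two $\rho$-neurons reproduce a ReLU neuron, because all breakpoints but one
can be moved out of the domain. On the whole space, which is the setting of
\cite{DK22}, this is not possible. Every neuron brings along $k$ parallel breaklines,
and the unwanted ones have to cancel. For example, $\rho(t)=t_++3(t-1)_+$ satisfies
$$
3\rho(1-x)-\rho(x)=3-12x+8x_+ .
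$$
For larger $k$, a neuron added to cancel one breakline typically creates many new
ones, and it is not evident that the process can be brought to an end.

Our first main result gives the price of these cancellations when the slopes of
$\rho$ at $+\infty$ and $-\infty$ differ (Theorem~\ref{thm:main}). At most $2k-1$
neurons per breakline and $2k$ neurons for the linear part are needed. For $k=1$ this
is the bound $n+2$. We prove matching lower bounds for all sufficiently large $k$. In
particular, for almost every activation, a function with $n$ pairwise non-parallel
breaklines needs between $(2k-2)n$ and $(2k-2)n+2k$ neurons, and the upper value is
attained in every dimension $d\ge3$. The lower bounds come from a classification of
all ways in which at most $2k$ neurons can cancel down to at most one breakline. We
also show that minimality no longer guarantees smoothness: for the activation in the
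example above, the minimal networks of a function with three breakpoints locally form
two crossing curves (Example~\ref{exa:cross}).

Our second main result treats activations with equal outer slopes, which include all
bounded ones (Theorem~\ref{thm:dehn}). Here the answer is arithmetic. If $\rho$ has
kinks $c_i$ at the breakpoints $t_i$, then the number of neurons is bounded in terms
of the number of breaklines if and only if $\sum_ic_i\otimes t_i$ is invertible in
$\R\otimes_\Q\R$, and in that case the bound is linear. Otherwise, there are functions
with $k$ breaklines, at the positions $0,1,\dots,k-2$ and $2^r$, whose minimal
networks have size of order $r$. Together, the two theorems decide for every
continuous, piecewise affine activation whether an analogue of the bound $n+2$ exists.

Several of our tools come from elsewhere. Linear relations between affine copies of
an activation were studied in connection with identifiability by Vla\v ci\'c and
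B\"olcskei \cite{VB21}. That a single breakline can be isolated at all is dual to the
discrete Pompeiu property, which is known for similarities of the plane
\cite{DD12,KLV18}. Our upper bounds sum over the rows and the columns of a grid, a
device familiar from low degree testing \cite{RS96}. Configurations of $2k-1$ similar
copies of a $k$-point pattern appear in \cite{AF10}, and algebraic independence is
used to exclude small cancelling configurations in tomography in \cite{MPS08}. The
description of the representable functions in Theorem~\ref{thm:dehn} is a dual form
of known facts on linear functional equations \cite{Sze82,KV14}. The invariant is
modelled on Dehn's theorem on dissections of rectangles \cite{Deh03}, and our
logarithmic lower bound is analogous to Kenyon's bound for tilings by squares
\cite{Ken96}. To our knowledge, the classification, the resulting exact widths and the
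criterion for bounded width are new. Apart from the normal form \eqref{eq:normal}, the
proofs do not rely on the cited results.

\section{Shallow networks with piecewise affine activation}

Throughout, we fix an input dimension $d\ge1$ and an activation
$$
\rho(t)=\beta+\gamma t+\frac12\sum_{i=1}^kc_i\,|t-t_i|
$$
with $k\ge1$ \emph{breakpoints} $t_1<\dots<t_k$ and \emph{kinks}
$c_1,\dots,c_k\in\R\setminus\{0\}$. Every continuous, non-affine function with
finitely many affine pieces is of this form. We write
$$
T=\{t_1,\dots,t_k\},\qquad \mu=\sum_{i=1}^kc_i\delta_{t_i},\qquad m=\sum_{i=1}^kc_i .
$$
The \emph{outer slopes} of $\rho$ are $\gamma\pm m/2$, so they differ if and only if
$m\ne0$.

A network with $N\ge0$ neurons has the \emph{response}
$$
\R^d\ni x\mapsto b^2+\sum_{j=1}^Nw_j^2\,\rho(w_j^1\cdot x+b_j^1),
$$
where $w^1_j\in\R^d$ and $b^1_j,w^2_j,b^2\in\R$. We denote the set of all responses
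by $\cF_\rho$. For $f\in\cF_\rho$, let $\wid(f)$ be the least number of neurons in a
network with response $f$. Networks attaining it are called \emph{minimal}.

Let $\cF$ be the set of responses for the ReLU activation, and fix a set $\cO$ of unit
vectors that contains exactly one vector of each antipodal pair. By
\cite[Lemma~3.1(i)]{DK22} and the identity $t_+=(t+|t|)/2$, the set $\cF$ consists of
the functions
\begin{align}\label{eq:normal}
f(x)=b+a\cdot x+\frac12\sum_{j=1}^n\Delta_j\,|\vecn_j\cdot x-o_j|
\end{align}
with $b\in\R$, $a\in\R^d$, $n\ge0$, pairwise different \emph{breaklines}
$(\vecn_j,o_j)\in\cO\times\R$ and $\Delta_j\ne0$. This representation is unique up to
the order of the summands, since $\Delta_j\vecn_j$ is the jump of the gradient across
the $j$th breakline. For $\vecn\in\cO$ we collect the breaklines with normal $\vecn$
in the signed measure
$$
\nu_\vecn=\sum_{j:\vecn_j=\vecn}\Delta_j\delta_{o_j}.
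$$

Next, we describe the neurons in the same terms. Let $\cA$ be the set of non-constant
affine maps $u:\R\to\R$, and let $u'$ denote the slope of $u$. For a neuron with
$w^1_j\ne0$ there are unique $\vecn\in\cO$ and $u\in\cA$ with
$w_j^1\cdot x+b_j^1=u^{-1}(\vecn\cdot x)$. We call $w_j^2/|u'|$ its \emph{effective
weight}. Up to an additive constant, the neuron contributes its effective weight times
\begin{align}\label{eq:neuron}
\gamma\,\sign(u')\,\vecn\cdot x+\frac12\sum_{i=1}^kc_i\,|\vecn\cdot x-u(t_i)| .
\end{align}
In particular, $\cF_\rho\subset\cF$. A \emph{weighting} is a finitely supported
function $\omega:\cA\to\R$. We write $|\omega|$ for the size of its support and set
$$
\Phi\omega=\sum_{u\in\cA}\omega(u)\sum_{i=1}^kc_i\delta_{u(t_i)}
\qquad\text{and}\qquad
\ell(\omega)=\sum_{u\in\cA}\omega(u)\sign(u').
$$
Neurons with $w_j^1=0$ can be absorbed into $b^2$, and neurons with the same pair
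$(\vecn,u)$ can be merged. Comparing \eqref{eq:neuron} with \eqref{eq:normal}, we see
that $f\in\cF$ lies in $\cF_\rho$ if and only if there are weightings
$(\omega_\vecn)_{\vecn\in\cO}$, all but finitely many of them zero, with
\begin{align}\label{eq:system}
\Phi\omega_\vecn=\nu_\vecn\ \text{ for all }\vecn\in\cO
\qquad\text{and}\qquad
\gamma\sum_{\vecn\in\cO}\ell(\omega_\vecn)\,\vecn=a .
\end{align}
Moreover, $\wid(f)$ is the minimum of $\sum_\vecn|\omega_\vecn|$ over all solutions of
\eqref{eq:system}.

Let $\cJ$ be the image of $\Phi$, and for $\nu\in\cJ$ let
$$
\cost(\nu)=\min\{|\omega|:\Phi\omega=\nu\}.
$$
The cost is subadditive. Both the vector space $\cJ$ and the cost are invariant under
multiplication by non-zero scalars and under push-forward by maps in $\cA$.

\section{Minimal representations for different outer slopes}

In this section we determine the number of neurons needed per breakline and for the
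linear part. The answers are the numbers
$$
(p,q)=\begin{cases}
(1,\,2),&\text{if }k=1,\\
(2k-1,\,2k-2),&\text{if }k\ge2\text{ and }c_1=\dots=c_k,\\
(2k-2,\,2k),&\text{otherwise.}
\end{cases}
$$
We begin with the construction.

A \emph{grid} is a real polynomial $G(s,t)$ of degree exactly one in each variable.
Thus, either
\begin{align}\label{eq:grid}
G(s,t)=x_0+\lambda s+\lambda't\qquad\text{or}\qquad
G(s,t)=x_0+\lambda(s-\sigma)(t-\sigma'),
\end{align}
with $\lambda,\lambda'\ne0$. We speak of additive and multiplicative grids,
respectively. The grid is \emph{symmetric} if $G(s,t)=G(t,s)$, that is, if
$\lambda=\lambda'$ in the first case and $\sigma=\sigma'$ in the second. Its
\emph{rows} and \emph{columns} are the affine maps
$$
R_j=G(\,\cdot\,,t_j)\qquad\text{and}\qquad C_i=G(t_i,\,\cdot\,),\qquad i,j=1,\dots,k.
$$
The rows are pairwise different and at most one of them is constant. The same holds
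for the columns. If $G$ is not symmetric, then a non-constant row is never a column:
in the additive case the slopes differ, and in the multiplicative case the value $x_0$
is taken at $\sigma$ and at $\sigma'$, respectively. For such $G$ we define a
weighting $\omega_G$ by
$$
\omega_G(R_j)=c_j\qquad\text{and}\qquad\omega_G(C_i)=-c_i
$$
on the non-constant rows and columns, and by $\omega_G=0$ elsewhere.

\begin{lemma}\label{le:grid}
\begin{enumerate}
\item[(i)] Let $G$ be a non-symmetric grid as in \eqref{eq:grid}. If $G$ is additive,
then $\Phi\omega_G=0$ and $|\omega_G|=2k$. If $G$ is multiplicative, then
$$
\Phi\omega_G=m\bigl(\mu(\{\sigma\})-\mu(\{\sigma'\})\bigr)\delta_{x_0}
\quad\text{and}\quad
|\omega_G|=2k-\#(\{\sigma,\sigma'\}\cap T).
$$
\item[(ii)] A function $f\in\cF$ lies in $\cF_\rho$ if and only if
$\nu_\vecn\in\cJ$ for all $\vecn\in\cO$ and, in the case $\gamma=0$, also $a=0$. For
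such $f$,
$$
\sum_{\vecn\in\cO}\cost(\nu_\vecn)\le\wid(f)\le\sum_{\vecn\in\cO}\cost(\nu_\vecn)+q.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Since $R_j(t_i)=C_i(t_j)$, we have
$$
\sum_jc_j\sum_ic_i\delta_{R_j(t_i)}-\sum_ic_i\sum_jc_j\delta_{C_i(t_j)}=0 .
$$
The non-constant rows and columns contribute $\Phi\omega_G$ to the left-hand side. An
additive grid has no others. In a multiplicative grid, $R_j$ is constant if and only
if $t_j=\sigma'$, and then it contributes $c_jm\delta_{x_0}$. Likewise, $C_i$ is
constant if and only if $t_i=\sigma$, and then it contributes $-c_im\delta_{x_0}$.

(ii): The necessity of the conditions and the lower bound follow from
\eqref{eq:system}. Conversely, choose weightings with $\Phi\omega_\vecn=\nu_\vecn$ and
$|\omega_\vecn|=\cost(\nu_\vecn)$. If $\gamma=0$, they solve \eqref{eq:system}. If
$\gamma\ne0$, the error in the second equation is a multiple of some $\vecn\in\cO$. It
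can be removed by adding to $\omega_\vecn$ a multiple of any weighting $\omega$ with
$\Phi\omega=0$ and $\ell(\omega)\ne0$. For $G=(s-\sigma)(t-\sigma')$ and with
$\sign(0)=0$,
$$
\ell(\omega_G)=\sum_{j=1}^kc_j\bigl(\sign(t_j-\sigma')-\sign(t_j-\sigma)\bigr).
$$
Choosing $\sigma<t_1<\sigma'$ close to $t_1$, we get $\Phi\omega_G=0$,
$\ell(\omega_G)=-2c_1$ and $|\omega_G|=2k$. If $k\ge2$ and all kinks are equal, the
choice $(\sigma,\sigma')=(t_1,t_2)$ gives $\Phi\omega_G=0$ and $\ell(\omega_G)=-2c_1$
with $|\omega_G|=2k-2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ such that the following holds for every activation
with $m\ne0$.
\begin{enumerate}
\item[(i)] If $\gamma\ne0$, then $\cF_\rho=\cF$. If $\gamma=0$, then $\cF_\rho$
consists of the functions \eqref{eq:normal} with $a=0$. Every $f\in\cF_\rho$ with $n$
breaklines satisfies
$$
\wid(f)\le pn+q .
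$$
\item[(ii)] Suppose that $k\ge k_0$ and that $t_1,\dots,t_k$ are algebraically
independent over $\Q$. Then every $f\in\cF_\rho$ whose $n$ breaklines are pairwise
non-parallel satisfies
$$
\wid(f)\ge pn .
$$
\item[(iii)] Suppose in addition that $d\ge3$, that $\gamma\ne0$ and that the kinks
are either all equal or pairwise different. Then, for every $n$, the function
$$
f(x)=x_3+\sum_{j=1}^n|x_1+jx_2+j^2|
$$
has $n$ breaklines and $\wid(f)=pn+q$.
\end{enumerate}
\end{theorem}

For the lower bounds we show that grids are the only small cancelling configurations.
We need two consequences of algebraic independence. For a subfield $K$ of $\R$, we
call an index $l\in\{1,\dots,k\}$ \emph{$K$-free} if $t_l$ is transcendental over
$K(t_i:i\in A)$ for every set $A$ of at most five indices with $l\notin A$.

\begin{lemma}\label{le:free}
Let $t_1,\dots,t_k$ be algebraically independent over $\Q$.
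\begin{enumerate}
\item[(i)] For different $u,v\in\cA$, the sets $u(T)$ and $v(T)$ have at most two
points in common.
\item[(ii)] If $K$ is generated over $\Q$ by at most six real numbers, then all but
at most $36$ indices are $K$-free.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Suppose that $u(t_{i_r})=v(t_{j_r})$, $r=1,2,3$, are three different points. Then
$$
(t_{i_1}-t_{i_2})(t_{j_1}-t_{j_3})=(t_{j_1}-t_{j_2})(t_{i_1}-t_{i_3}).
$$
Unique factorization in $\Q[t_1,\dots,t_k]$ gives $\{i_1,i_2\}=\{j_1,j_2\}$ and
$\{i_1,i_3\}=\{j_1,j_3\}$. Hence $i_r=j_r$ for all $r$, and $u=v$.

(ii): Define the defect of an index set $S$ as $\#S$ minus the transcendence degree of
$K(t_i:i\in S)$ over $K$. It is monotone in $S$. It is at most six, because this field
has transcendence degree at least $\#S$ over $\Q$. Start with $S=\emptyset$. As long
as some $l\notin S$ is not $K$-free, take a set $A$ witnessing this and replace $S$ by
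$S\cup A\cup\{l\}$. Each step adds at most six indices and increases the defect, so
there are at most six steps.
\end{proof}

\begin{prop}\label{prop:rigid}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, let
$t_1,\dots,t_k$ be algebraically independent over $\Q$ and let the non-zero kinks be
arbitrary. If $\omega$ is a weighting such that $1\le|\omega|\le2k$ and $\Phi\omega$
has at most one atom, then $\omega=\kappa\,\omega_G$ for a non-symmetric grid $G$ and
some $\kappa\ne0$.
\end{prop}

\begin{proof}
We assume that $k$ is large. All constants in the $O$-notation are absolute. Let $U$
be the support of $\omega$, let $N=\#U\le2k$, and let $x_*$ be a point outside of
which $\Phi\omega$ vanishes. We call $(u,i)\in U\times\{1,\dots,k\}$ an
\emph{incidence} at the point $u(t_i)$. It carries the non-zero mass $\omega(u)c_i$,
and at every point other than $x_*$ these masses add up to zero.

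\emph{Step 1: $U$ contains at least $10^{-5}k$ columns of some grid.}
At a point other than $x_*$ there are either no incidences or at least two, and they
belong to different maps. We order the incidences at each such point cyclically. This
assigns to every incidence $(v,j)$ with $v(t_j)\ne x_*$ a \emph{successor} $(u,i)$
with $u\ne v$ and $u(t_i)=v(t_j)$. The assignment is injective.

Fix $v\in U$ and consider the triples $(j_1,j_2,j_3)$ with $v(t_{j_r})\ne x_*$ for
$r=1,2,3$. There are at least $(k-1)^3$ of them. Let $(u_r,i_r)$ be the successor of
$(v,j_r)$, so that
\begin{align}\label{eq:transversal}
v(t_{j_r})=u_r(t_{i_r}),\qquad r=1,2,3 .
\end{align}
We call the triple \emph{admissible} if $u_1,u_2,u_3$ are pairwise different and
$j_r\ne i_{r'}$ whenever $r\ne r'$. In that case $j_1,j_2,j_3$ are pairwise different
as well. By Lemma~\ref{le:free}(i), at most $6k^2$ triples violate the first
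condition. At most $6k^2$ violate the second, because $j_{r'}$ determines $i_{r'}$. So
every $v$ has at least $k^3/2$ admissible triples.

Consequently, some $(u_1,u_2,u_3)\in U^3$ arises from at least
$Nk^3/(2N^3)\ge k/8$ pairs of a map $v$ and an admissible triple. By
Lemma~\ref{le:free}(i), each $v$ occurs in at most eight of these pairs. We thus
obtain at least $k/64$ maps $v$, and we keep one triple for each of them. Let $K$ be
the field generated by the six coefficients of $u_1,u_2,u_3$. We discard those $v$ for
which one of $i_1,i_2,i_3$ is not $K$-free. Since the successor $(u_r,i_r)$ determines
$v$, we lose at most $3\cdot36$ maps.

Consider a remaining $v$. By \eqref{eq:transversal} for $r=2,3$, its coefficients lie
in
$$
K'=K(t_{i_2},t_{i_3},t_{j_2},t_{j_3}),
$$
and $j_1\notin\{i_2,i_3,j_2,j_3\}$ by admissibility. Now use \eqref{eq:transversal}
for $r=1$. If $i_1=j_1$, then $t_{j_1}$ is a root of the non-zero polynomial $v-u_1$
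over $K'$. If $i_1\ne j_1$, then $t_{j_1}\in K'(t_{i_1})$. In both cases $j_1$ is not
$K$-free. By symmetry, none of $j_1,j_2,j_3$ is $K$-free, so all of them differ from
$i_1$. The same equation gives $t_{i_1}\in K'(t_{j_1})$. As $i_1$ is $K$-free, this
forces $i_1\in\{i_2,i_3\}$. By symmetry again, $i_1=i_2=i_3$.

By Lemma~\ref{le:free}(ii), at least $(k/64-108)/36^2\ge10^{-5}k$ of the remaining
maps share the same pair $(j_1,j_2)$. Let $G$ be the polynomial of degree at most one
in each variable with $G(\cdot,t_{j_1})=u_1$ and $G(\cdot,t_{j_2})=u_2$. It is a grid,
since $u_1$ is non-constant and $u_1\ne u_2$. Each of these maps $v$ agrees with the
corresponding column $C_{i_1}$ at $t_{j_1}$ and $t_{j_2}$, and is therefore equal to
it.

\emph{Step 2: the weights on the rows and columns of $G$.}
For $z\in U$, let $K_z$ be the field generated by the four coefficients of $G$ and the
two coefficients of $z$. The set
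$$
Z=\{x_*\}\cup\{z(t_l):z\in U,\ l\text{ is not $K_z$-free}\}
$$
has at most $72k+1$ elements. We call a pair $(i,j)$ \emph{regular} if $i\ne j$, the
maps $R_j$ and $C_i$ are non-constant, and $G(t_i,t_j)\notin Z$.

Only $O(k)$ pairs are irregular. Indeed, at most $3k$ pairs violate one of the first
two conditions. Suppose that $(i,j)$ satisfies both and that $G(t_i,t_j)=y\in Z$. Let
$L$ be the field generated by $y$ and the coefficients of $G$. Then
$t_i=R_j^{-1}(y)\in L(t_j)$ and $t_j=C_i^{-1}(y)\in L(t_i)$, so neither index is
$L$-free. This leaves at most $36^2$ pairs for each $y\in Z$.

Let $(i,j)$ be regular and let $(z,l)$ be an incidence at $G(t_i,t_j)$. Then $l$ is
$K_z$-free and $t_l\in K_z(t_i,t_j)$, whence $l\in\{i,j\}$. If $l=i$, then $t_i$ is a
root of $z-R_j$, a polynomial over $K_z(t_j)$, and hence $z=R_j$. In the same way,
$l=j$ implies $z=C_i$. As the total mass at this point is zero, we obtain
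$$
\omega(R_j)\,c_i+\omega(C_i)\,c_j=0 .
$$
Extend $\omega$ by zero to the constant maps and put $\alpha_j=\omega(R_j)/c_j$ and
$\alpha_i'=-\omega(C_i)/c_i$. We have shown that $\alpha_j=\alpha_i'$ for every
regular pair $(i,j)$.

Choose $i_0$ such that only $O(1)$ pairs $(i_0,j)$ are irregular, and let
$\kappa=\alpha'_{i_0}$. Then $\alpha_j=\kappa$ for all but $O(1)$ indices $j$. If
$\alpha'_i\ne\kappa$, then $k-O(1)$ of the pairs $(i,j)$ are irregular. Thus also
$\alpha_i'=\kappa$ for all but $O(1)$ indices $i$. Step~1 now shows that $\kappa\ne0$.
If $G$ were symmetric, we would have $\alpha_j'=-\alpha_j$ for all $j$ and hence
$\kappa=-\kappa$. So $G$ is not symmetric.

\emph{Step 3: conclusion.}
Let $\tilde\omega=\omega-\kappa\,\omega_G$. By Step~2, $\tilde\omega$ vanishes on all
but $O(1)$ rows and columns, and $U$ contains $2k-O(1)$ different rows and columns.
Since $N\le2k$, the set $U$ has only $O(1)$ other elements. Hence
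$|\tilde\omega|=O(1)$. By Lemma~\ref{le:grid}(i), $\Phi\tilde\omega$ has at most two
atoms. Suppose that $\tilde\omega(u)\ne0$ for some $u$. By Lemma~\ref{le:free}(i), at
least $k-2|\tilde\omega|>2$ points of $u(T)$ lie in $v(T)$ for no other $v$ in the
support of $\tilde\omega$. All of them are atoms of $\Phi\tilde\omega$, a
contradiction. Thus $\tilde\omega=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i): Apply Lemma~\ref{le:grid}(i) to $G=(s-t_1)(t-\sigma')$. For $\sigma'\notin T$ we
get $\delta_0\in\cJ$ and $\cost(\delta_0)\le2k-1$. If $c_j\ne c_1$ for some $j$, then
$\sigma'=t_j$ gives $\cost(\delta_0)\le2k-2$. Thus every Dirac measure has cost at
most $p$, and the claim follows from Lemma~\ref{le:grid}(ii).

(ii): By Proposition~\ref{prop:rigid}, a smallest weighting with
$\Phi\omega=\delta_0$ is a multiple of some $\omega_G$. By Lemma~\ref{le:grid}(i), $G$
is multiplicative with $\mu(\{\sigma\})\ne\mu(\{\sigma'\})$, and $|\omega|\ge2k-2$. If
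all kinks are equal, then $\sigma$ and $\sigma'$ cannot both lie in $T$, so that
$|\omega|\ge2k-1$. Hence $\cost(\delta_0)=p$. For pairwise non-parallel breaklines,
$n$ of the measures $\nu_\vecn$ are non-zero multiples of Dirac measures, and
Lemma~\ref{le:grid}(ii) applies.

(iii): First, every weighting $\omega\ne0$ with $\Phi\omega=0$ has $|\omega|\ge q$. To
see this, we may assume $|\omega|\le2k$. Then $\omega$ is a multiple of some
$\omega_G$, and $|\omega|\ge2k-2$. If the kinks are pairwise different, then
$\mu(\{\sigma\})=\mu(\{\sigma'\})$ with $\sigma\ne\sigma'$ is only possible for
$\sigma,\sigma'\notin T$, so that $|\omega|=2k$ for both types of grid.

Now take a solution of \eqref{eq:system} for $f$. Each of the $n$ normals of $f$
requires at least $p$ neurons. The vector $a$ is the third unit vector, which is not
in the span of these normals. So there is a further $\vecn\in\cO$ with
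$\omega_\vecn\ne0$ and $\Phi\omega_\vecn=0$. This yields $\wid(f)\ge pn+q$, and (i)
gives equality.
\end{proof}

\begin{rem}[Worst and typical activations]
Let $k\ge k_0$, $d\ge3$ and $n\ge2$. Over all activations with $k$ breakpoints and
different outer slopes, the largest width of a function with $n$ breaklines is exactly
$(2k-1)n+2k-2$. It is attained by $\rho(t)=\sum_i(t-t_i)_+$ with algebraically
independent breakpoints. For Lebesgue almost every choice of the parameters of $\rho$,
the largest width is exactly $(2k-2)n+2k$.
\end{rem}

\begin{rem}[Few breakpoints]
The constant $k_0$ given by the proof is large, and we do not claim the exact values
for $k<k_0$. However, the cost per breakline is determined up to a factor of two for
every $k\ge2$. Take positive kinks and algebraically independent breakpoints, and let
$\Phi\omega=\delta_0$. Then $\omega$ takes both signs. All $k$ points of a map with
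negative weight are covered by maps with positive weight, and at least $k-1$ points of
a map with positive weight are covered by maps with negative weight. By
Lemma~\ref{le:free}(i), $|\omega|\ge\lceil k/2\rceil+\lceil(k-1)/2\rceil=k$.
\end{rem}

\begin{rem}[Deep networks]
If the outer slopes of $\rho$ have different absolute values, then $m\gamma\ne0$, and
Theorem~\ref{thm:main}(i) represents $t_+$ with fewer than $4k$ neurons. Hence every
ReLU network is reproduced on all of $\R^d$ by a $\rho$-network of the same depth
whose hidden layers are less than $4k$ times as wide.
\end{rem}

We close this section by showing that two breakpoints suffice to destroy the manifold
structure found in \cite{DK22}.

\begin{exa}[Minimal networks that do not form a manifold]\label{exa:cross}
Let $d=1$, $\cO=\{1\}$, $\rho(t)=t_++3(t-1)_+$ and
$$
f(x)=3\rho(x)+6\rho(x/2)-\rho(1-x).
$$
The measure associated with $f$ is $\nu=3\delta_0+8\delta_1+9\delta_2$. A neuron
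contributes two atoms whose masses have ratio $3$. Two neurons can produce exactly
three atoms only if they share exactly one point. Then one of the numbers $3,8,9$
would be a linear combination of the other two with coefficients in $\{3,\frac13\}$,
which is not the case. Thus the above network is minimal.

Near this network we use as coordinates the output bias, the effective weights
$\omega_1,\omega_2,\omega_3$, which are close to $3,3,-1$, and the pairs
$(u_j(0),u_j(1))$, which are close to $(0,1)$, $(0,2)$ and $(1,0)$. Suppose that the
response is $f$. Comparing the atoms near $1$ and $2$ gives $u_1(1)=u_3(0)=1$ and
$u_2(1)=2$. Comparing the total masses near $2$, $1$ and $0$ gives
$$
3\omega_2=9,\qquad3\omega_1+\omega_3=8,\qquad\omega_1+\omega_2+3\omega_3=3,
$$
so that $(\omega_1,\omega_2,\omega_3)=(3,3,-1)$. For
$(z_1,z_2,z_3)=(u_1(0),u_2(0),u_3(1))$, the remaining condition is
$\delta_{z_1}+\delta_{z_2}-\delta_{z_3}=\delta_0$, that is,
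$$
(z_1=0\text{ and }z_2=z_3)\qquad\text{or}\qquad(z_2=0\text{ and }z_1=z_3).
$$
Conversely, all such parameters solve \eqref{eq:system}, as the effective weights and
the signs of the slopes do not change. The output bias is then uniquely determined and
depends continuously on them. Hence the set of minimal networks is locally
homeomorphic to two crossing lines, and it is not a topological manifold.
\end{exa}

\section{Representability and minimal width for equal outer slopes}

In this section we assume that $m=0$, so that $k\ge2$. Then $\cJ$ is contained in the
space $\cI$ of finitely supported signed measures on $\R$ with total mass zero, and a
single breakline can no longer be isolated. Everything depends on whether a pair of
parallel breaklines can be isolated.

\begin{defi}
The \emph{Dehn invariant} of $\rho$ is the element
$$
\tau=\sum_{i=1}^kc_i\otimes t_i
$$
of the commutative ring $\R\otimes_\Q\R$, in which
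$(x\otimes y)(x'\otimes y')=xx'\otimes yy'$.
\end{defi}

\begin{theorem}\label{thm:dehn}
Let $m=0$ and $d\ge1$.
\begin{enumerate}
\item[(i)] If $\tau$ is invertible, then $\cJ=\cI$, and there is a constant $C$
depending only on $\rho$ such that every $f\in\cF_\rho$ with $n$ breaklines satisfies
$$
\wid(f)\le Cn+2k .
$$
\item[(ii)] If $\tau$ is not invertible, then $\cJ\ne\cI$. Moreover, there are
constants $C_1,C_2>0$ depending only on $\rho$ and, for every integer $r\ge k$, a
function $f_r\in\cF_\rho$ with exactly $k$ breaklines such that
$$
C_1r\le\wid(f_r)\le C_2r .
$$
In particular, the width is not bounded by any function of the number of breaklines.
\end{enumerate}
\end{theorem}

\begin{rem}[Deciding invertibility]
(a) Let $\theta=\sum_ic_it_i$. If all kinks or all breakpoints are rational, then
$\tau$ equals $1\otimes\theta$ or $\theta\otimes1$. So $\tau$ is invertible if and
only if $\theta\ne0$, which means that the two unbounded pieces of the graph of $\rho$
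lie on different lines. Thus clipped ReLU functions fall under (i), and the hat
function $(1-|t|)_+$ falls under (ii). For the latter, the function $f_r$ constructed
below is, up to a constant, a tent with breakpoints $0$, $1$ and $2^r$.

(b) Monotonicity does not help. Let $\rho$ have slope $1$ on $[0,2]$, slope $\sqrt2$
on $[2,2+\sqrt2]$ and slope zero elsewhere. Then $\tau=-(2+\xi)$ with
$\xi=\sqrt2\otimes\sqrt2$. Since $\xi^2=4$ and $\xi\ne2$, this is a zero divisor.

(c) For $k\ge3$, almost every activation with $m=0$ falls under (ii), whatever the
value of $\gamma$. Indeed, let $c_1,\dots,c_{k-1},t_1,\dots,t_k$ be algebraically
independent and put $\tilde t=\sum_{i<k}c_it_i/\sum_{i<k}c_i$. Then $\tilde t$ is
transcendental over $\Q(t_1,\dots,t_{k-1})$. So there is a field embedding
$\psi:\R\to\C$ that fixes $t_1,\dots,t_{k-1}$ and maps $t_k$ to $\tilde t$. The ring
homomorphism $x\otimes y\mapsto x\psi(y)$ maps $\tau$ to zero.
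\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:dehn}]
The finitely supported signed measures form a ring under convolution. Since $\cI$ and
$\cJ$ are translation invariant, they are ideals of this ring.

First, we show that for all $h_2,\dots,h_k\in\R$,
\begin{align}\label{eq:cube}
(\delta_{h_2}-\delta_0)*\dots*(\delta_{h_k}-\delta_0)
\ \text{ lies in $\cJ$ and has cost at most }2^{k-1}.
\end{align}
For $E\subset\{2,\dots,k\}$, let
$$
u_E(t)=\lambda(t-t_1)+\sum_{i\in E}h_i\,\frac{t-t_i}{t_1-t_i},
$$
where $\lambda$ is so large that no $u_E$ is constant. Give $u_E$ the weight
$(-1)^{k-1-\#E}/c_1$, adding the weights of equal maps. For $i\ge2$, the value
$u_E(t_i)$ does not depend on whether $i\in E$, so the contributions of $t_i$ cancel.
As $u_E(t_1)=\sum_{i\in E}h_i$, the contributions of $t_1$ add up to the product in
\eqref{eq:cube}. This proves \eqref{eq:cube}, and hence $\cI^{k-1}\subset\cJ$.

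Next, we show that $\cJ=\cI$ if and only if $\tau$ is invertible. Consider the
additive map $D(\nu)=\sum_x\nu(\{x\})\otimes x$. Since $m=0$, we have
$$
D(\Phi\omega)=\Bigl(\sum_{u\in\cA}\omega(u)\otimes u'\Bigr)\,\tau ,
$$
so $D(\cJ)$ is the ideal generated by $\tau$. If $\cJ=\cI$, this ideal contains
$D(\delta_1-\delta_0)=1\otimes1$, and $\tau$ is invertible. For the converse, note
that $(y,x)\mapsto y(\delta_x-\delta_0)+\cI^2$ is additive in each variable, because
$$
\delta_{x+x'}-\delta_x-\delta_{x'}+\delta_0=(\delta_x-\delta_0)*(\delta_{x'}-\delta_0).
$$
It is therefore $\Q$-bilinear and induces a map $\R\otimes_\Q\R\to\cI/\cI^2$, which
sends $D(\nu)$ to $\nu+\cI^2$ for $\nu\in\cI$. Thus $\cI\cap\ker D\subset\cI^2$. If
$\tau$ is invertible, then $D(\cJ)$ is the whole ring, and it follows that
$\cI=\cJ+\cI^2$. Iterating this identity gives $\cI=\cJ+\cI^k=\cJ$.

(i): Let $C=\cost(\delta_1-\delta_0)$. A measure in $\cI$ with $n'\ge2$ atoms is a
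linear combination of $n'-1$ affine images of $\delta_1-\delta_0$. The claim now
follows from Lemma~\ref{le:grid}(ii).

(ii): We have $\cJ\ne\cI$, and so $k\ge3$ by \eqref{eq:cube}. Let $M=2^r$, let
$L_0,\dots,L_{k-2}$ be the Lagrange polynomials for the nodes $0,\dots,k-2$, and set
$$
\nu^{(r)}=\delta_M-\sum_{e=0}^{k-2}L_e(M)\,\delta_e .
$$
This measure has exactly $k$ atoms. It is the only measure on $\{0,\dots,k-2,M\}$ that
has mass one at $M$ and annihilates all polynomials of degree at most $k-2$. It
suffices to show that $\nu^{(r)}\in\cJ$ and that its cost is of order $r$. Indeed, we
can then fix $\vecn\in\cO$ and let $f_r$ be the response of a network whose neurons
all have normal $\vecn$ and form a smallest weighting with $\Phi\omega=\nu^{(r)}$. By
Lemma~\ref{le:grid}(ii), $\wid(f_r)=\cost(\nu^{(r)})$.

For the upper bound, let $V$ be the span of the $r(k-2)$ measures
$$
\delta_{e2^s}*(\delta_{2^s}-\delta_0)^{*(k-1)},\qquad0\le s<r,\quad0\le e\le k-3 .
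$$
Modulo $V$, every $\delta_{e2^s}$ with $0\le e\le2k-4$ and $s<r$ is a linear
combination of those with the same $s$ and $0\le e\le k-2$. This applies in particular
to $\delta_{e2^{s+1}}$ for $0\le e\le k-2$. Descending from $s=r-1$ to $s=0$, we find
that $\delta_M$ is congruent modulo $V$ to a measure on $\{0,\dots,k-2\}$. All
elements of $V$ annihilate the polynomials of degree at most $k-2$, so
$\nu^{(r)}\in V$. By \eqref{eq:cube}, $\nu^{(r)}\in\cJ$ and
$\cost(\nu^{(r)})\le r(k-2)2^{k-1}$.

For the lower bound, let $\Phi\omega=\nu^{(r)}$ and let $u_1,\dots,u_N$ be the support
of $\omega$. Consider the following linear system in the $H=2N+1$ unknowns
$a_1,b_1,\dots,a_N,b_N,y$:
\begin{align*}
a_lt_i+b_l&=a_{l'}t_j+b_{l'}&&\text{whenever }l\ne l'\text{ and }u_l(t_i)=u_{l'}(t_j),\\
a_lt_i+b_l&=e&&\text{whenever }u_l(t_i)=e\in\{0,\dots,k-2\},\\
a_lt_i+b_l&=y&&\text{whenever }u_l(t_i)=M .
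\end{align*}
The coefficients of $u_1,\dots,u_N$ together with $y=M$ form a solution. We claim that
$y=M$ in every solution. Otherwise, moving slightly from this solution towards one
with $y\ne M$, we obtain a solution with $y\ne M$ and all $a_l\ne0$. Give the map
$t\mapsto a_lt+b_l$ the weight $\omega(u_l)$. All atoms that coincided before still
coincide, so the resulting element of $\cJ$ is $\nu^{(r)}-\delta_M+\delta_y$. Hence
$\delta_y-\delta_M\in\cJ$. By affine invariance $\cJ=\cI$, a contradiction.

Choose a maximal non-singular square submatrix of the coefficient matrix, set the
other unknowns to zero and apply Cramer's rule. The result solves the system, so it
has $y=M\ne0$. Consequently,
\begin{align}\label{eq:cramer}
P(t_1,\dots,t_k)=M\,Q(t_1,\dots,t_k)\ne0
\end{align}
for two determinants $P$ and $Q$, which we regard as integer polynomials of degree at
most $H$. In each row of the augmented matrix, the absolute values of the integer
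coefficients add up to at most $k+1$. Thus those of $P$ add up to at most $(k+1)^H$.

It remains to turn \eqref{eq:cramer} into a bound on $M$. The field
$K=\Q(t_1,\dots,t_k)$ is a finite extension of a purely transcendental field $\Q(Y)$,
where $Y$ is a finite, possibly empty, set. Letting $K$ act on itself by
multiplication and choosing a basis, we obtain an embedding $\iota$ of $K$ into a ring
of square matrices over $\Q(Y)$. Choose $h\in\Z[Y]\setminus\{0\}$ such that all
$h\,\iota(t_i)$ have entries in $\Z[Y]$. For a matrix over $\Z[Y]$, let $\|\cdot\|$ be
the sum of the absolute values of all coefficients of all entries. This norm is
submultiplicative. Let $B\ge1$ bound the norms of
$h\,\iota(1),h\,\iota(t_1),\dots,h\,\iota(t_k)$. It depends only on $\rho$. The matrix
$h^H\iota(Q(t_1,\dots,t_k))$ is non-zero and has entries in $\Z[Y]$, so its norm is at
least one. Therefore, \eqref{eq:cramer} yields
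$$
2^r=M\le\bigl\|h^H\iota(P(t_1,\dots,t_k))\bigr\|\le\bigl((k+1)B\bigr)^{2N+1}.
$$
As $N\ge1$, we conclude that $N\ge r/(3\log_2((k+1)B))$.
\end{proof}

\end{document}
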